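# Simultaneous ReLU Approximation on Manifolds: When Curvature Replaces Smooth Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a network on an embedded manifold $\mathcal M^d\subset\mathbb R^D$ needs smooth activations to approximate high-order derivatives. We study ReLU networks of arbitrary width and depth with $j\ge0$ squared-ReLU (ReQU) layers, and write $q=2^j$. On a flat domain they cease to be dense in $H^s$ at $s=q+\frac12$. On a manifold this threshold depends on the embedding. It equals $2q+\frac12$ on the circle and on $SO(3)\subset\mathbb R^9$, where pure ReLU networks therefore approximate in $H^2$. It is arbitrarily large on suitably embedded tori and projective spaces, and remains $q+\frac12$ on spheres of dimension at least two. Below these thresholds, the optimal error for $H^k$ targets and $N$ weights is of order $N^{-2(k-s)/d}$. We also treat generic embeddings. If $d\ge2$, every network in $H^{q+1/2}$ is a polynomial. If $d=1$ and $j\le1$, the threshold rises to $n-\frac12$ with $n=\binom{D+q}{q}$, but in the added range the exact rate is only $N^{-(\min\{k,n\}-s)}$, whatever the depth.

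## 1 Introduction

Neural solvers for partial differential equations require networks that approximate a function together with its derivatives. Zhou and Shi [1] study this problem on a compact manifold $\mathcal M^d\subset\mathbb R^D$. Their hypothesis spaces consist of ReLU convolutional layers and a fully connected head containing one ReQU layer, whose role is to supply regularity. On a flat domain such a layer is indispensable, because a ReLU network with square-integrable second derivatives is affine.

On a curved manifold this argument fails. An ambient affine function has nonzero intrinsic second derivatives, and the kinks of different neurons can cancel along the manifold. For example, with $\sigma(y)=\max\{y,0\}$, the four-neuron network
$$
u(x)=\sigma\bigl(|x_1|-2^{-1/2}\bigr)-\sigma\bigl(|x_2|-2^{-1/2}\bigr)
$$
belongs to $\mathcal H^2$ on the unit circle and is not affine. We therefore ask whether the curvature of the embedding can do the work of the ReQU layer. More precisely, given $\mathcal M^d$ and the number of ReQU layers, for which $s$ can one achieve
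$$
\|f-u\|_{\mathcal H^s(\mathcal M^d)}\le\varepsilon,\qquad f\in\mathcal H^k(\mathcal M^d),
$$
and with how many weights?

Existing simultaneous approximation results for ReLU networks cover orders $s\le1$, on Euclidean domains [3] and on manifolds [4]. Higher orders have been reached by changing the activation. Hon and Yang [5] and Yang, Wu, Yang and Xiang [6] mix ReLU with ReQU and obtain, up to logarithms, the rate $N^{-2(k-s)/d}$ on cubes. Yang and He [7] treat general activations. On manifolds, [1] and [2] obtain $N^{-(k-s)/d}$ with ReQU and higher powers of ReLU. In these results the admissible orders $s$ do not depend on the embedding. Spline theory does use restrictions of ambient functions, as in Chebyshevian splines and their osculating geometry [8, 9] and in spherical splines [10]. We know of no corresponding threshold or rate theory for networks.

Our first contribution shows that curvature can replace ReQU at no loss in rate. Theorem 1 gives a condition on the embedding under which networks with $j$ ReQU layers attain the optimal rate $N^{-2(k-s)/d}$ beyond the flat threshold. In particular, pure ReLU networks that receive the nine entries of a rotation matrix approximate in $\mathcal H^2(SO(3))$ at this rate.

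Our second contribution identifies where the gain ends. Theorem 2 gives exact thresholds for spheres, projective spaces, tori with Fourier features, and all manifolds of low codimension. It also shows that pure ReLU approximation in $\mathcal H^2$ requires $D\ge d(d+3)/2$, so that $SO(3)\subset\mathbb R^9$ is extremal.

Our third contribution, Theorem 3, concerns generic embeddings. Its basis is a rigidity principle: on a generic manifold, a network that is smoother than the flat threshold allows has no more junctions between polynomial pieces than it has parameters. Finitely many points cannot separate a manifold of dimension at least two, so such a network is a polynomial. They can separate a curve, and there a new range of orders appears in which approximation is possible but depth gives no advantage.

Section 2 fixes the setting, and Section 3 states the results. Section 4 applies them to boundary value problems, and Section 5 lists open questions. All proofs are in the Appendix.

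## 2 Preliminaries

### 2.1 Assumptions on Manifolds

Throughout, $\mathcal M=\mathcal M^d$ is a compact, connected, smooth submanifold of $\mathbb R^D$ without boundary. A property holds for *generic* embeddings if it holds on a residual subset of the space of smooth embeddings of the underlying manifold into $\mathbb R^D$, with the $C^\infty$ topology. Such a subset is dense.

### 2.2 Sobolev Functions on Manifolds

For real $s\ge0$, the space $\mathcal H^s=\mathcal H^s(\mathcal M)$ is defined through a finite atlas, a partition of unity, and the Euclidean norms $H^s(\mathbb R^d)$. Equivalent spectral definitions are recalled in [1, Section 2.2]. The $r$-jet of a function on $\mathcal M$ is its Taylor polynomial of degree $r$ in a chart.

### 2.3 The Network Architectures

We consider feedforward networks with affine output in which each hidden layer uses either $\sigma$ (ReLU) or $\sigma^2$ (ReQU). A network has *size* at most $N$ if it has at most $N$ hidden neurons and at most $N$ nonzero weights and biases. The weights are unrestricted real numbers.

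For $q=2^j$, let $\mathcal F_q(N)$ consist of the restrictions to $\mathcal M$ of networks of size at most $N$ with at most $j$ ReQU layers, in any positions. Put $\mathcal F_q=\bigcup_N\mathcal F_q(N)$. Thus $\mathcal F_1$ is the class of pure ReLU networks, and $\mathcal F_2$ contains both hypothesis spaces defined in [1]. We study
$$
E_q(N;k,s)=\sup_{\|f\|_{\mathcal H^k}\le1}\ \inf_{u\in\mathcal F_q(N)\cap\mathcal H^s}\|f-u\|_{\mathcal H^s}
$$
and the threshold
$$
s_q(\mathcal M)=\sup\{s:\ \mathcal F_q\cap\mathcal H^s\text{ is dense in }\mathcal H^s\}.
$$

Let $\mathcal P_q$ denote the polynomials of degree at most $q$ on $\mathbb R^D$, and let $V_q=\mathcal P_q|_{\mathcal M}$. Each activation pattern of a network $u\in\mathcal F_q$ yields an element of $\mathcal P_q$. Let $P_1,\dots,P_K$ be the distinct polynomials so obtained, and let $\Omega_a$ be the closure of the interior, in $\mathcal M$, of $\{u=P_a\}$. Since the finitely many closed sets $\{u=P_a\}$ cover $\mathcal M$, so do the $\Omega_a$. A *junction* is a point lying in two of the $\Omega_a$. On a connected set without junctions, $u$ coincides with a single $P_a$.

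**Definition 1.** Let $m\ge1$ be an integer. The manifold has *polynomial charts of order $m$* for $q$ if every point lies in a chart $t:U\to\mathbb R^d$ carrying a smooth function $\omega>0$ such that
$$
\omega\,t^\alpha\in V_q|_U\qquad\text{for all }|\alpha|\le m.
$$

Projections onto tangent spaces show that every $\mathcal M$ has polynomial charts of order $q$.

## 3 Main Simultaneous Approximation Results

We begin with the approximation rate.

**Theorem 1.** *Suppose that $\mathcal M$ has polynomial charts of order $m$ for $q$. If $0\le s<m+\frac12$ and $k>s$, then*
$$
E_q(N;k,s)\asymp N^{-2(k-s)/d}.
$$
*The upper bound is attained by networks of bounded width whose ReQU layers, if any, come first. The lower bound holds on every $\mathcal M$ for all $0\le s<k$.*

**Remark 1.** The case $m=q$ is a manifold counterpart of Euclidean super-convergence [6, 11]. The geometric effect appears when $m>q$. The smoothness $k$ is unrestricted, although the pieces of the network come from the fixed space $V_q$. As in [11], the parameters need not depend continuously on $f$, so the rate does not conflict with continuous width bounds.

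The next theorem shows that the range of $s$ is sharp in the standard examples.

**Theorem 2.**

(i) *If $\dim V_q<\binom{d+m}{d}$, then $\mathcal F_q\cap\mathcal H^{m-1/2}$ is not dense in $L^2(\mathcal M)$.*

(ii) *The threshold takes the values below, where $r\ge1$ is an integer. In each case $E_q(N;k,s)\asymp N^{-2(k-s)/d}$ for $s<s_q$ and $k>s$. For $s\ge s_q$, the set $\mathcal F_q\cap\mathcal H^s$ is not dense in $L^2(\mathcal M)$.*

| Manifold | $q$ | $s_q$ |
|---|---|---|
| any $\mathcal M^d$ with $D-d<d(d+1)/2$ | $1$ | $3/2$ |
| any $\mathcal M^d$ with $D-d<d(d+2)/6$ | $2$ | $5/2$ |
| $\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge2$ | any | $q+\frac12$ |
| $\mathbb S^1\subset\mathbb R^2$ and $SO(3)\subset\mathbb R^{3\times3}$ | any | $2q+\frac12$ |
| $\mathbb{RP}^d$, embedded by all monomials of degree $2r$ in $y\in\mathbb S^d$ | any | $2rq+\frac12$ |
| $\mathbb T^d$, embedded by all $\cos(\kappa\cdot\vartheta),\sin(\kappa\cdot\vartheta)$ with $\kappa\in\{-r,\dots,r\}^d$ | any | $2rq+\frac12$ |

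**Remark 2.** By (i), density of pure ReLU networks in $\mathcal H^m$ forces $D\ge\binom{d+m}{d}-1$. For every $d$ and every even $m=2r$, equality is attained by the projective space in the table, which lies in the affine hyperplane determined by $|y|^{2r}=1$.

**Remark 3.** The first two rows include every hypersurface with $d\ge2$. Hence, if the hypothesis spaces of [1] are read literally, with one ReQU layer, Theorems 2 and 3 there require $s<5/2$ on such manifolds. The proofs in [1] use a growing number of ReQU layers, and that version is not contradicted. For $s<5/2$, one layer suffices on every manifold. Our approximants then belong to the multichannel class of [1], provided its fully connected depth may grow: the convolutional stage only passes on a shifted copy of the input.

We now turn to manifolds without special structure.

**Theorem 3.** *For a generic embedding of $\mathcal M^d$ in $\mathbb R^D$, the following hold for all $k>s\ge0$.*

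(i) *If $s<q+\frac12$, then $E_q(N;k,s)\asymp N^{-2(k-s)/d}$.*

(ii) *If $d\ge2$ and $s\ge q+\frac12$, then $\mathcal F_q\cap\mathcal H^s=V_q$.*

(iii) *Let $d=1$, $q\in\{1,2\}$ and $n=\binom{D+q}{q}$. If $q+\frac12\le s<n-\frac12$, then*
$$
E_q(N;k,s)\asymp N^{-(\min\{k,n\}-s)}.
$$
*If $s\ge n-\frac12$, then $\mathcal F_q\cap\mathcal H^s$ is not dense in $L^2(\mathcal M)$.*

**Remark 4.** On a generic closed curve, $s_1=D+\frac12$, and $s_2$ grows quadratically in $D$. The rate changes abruptly at $s=q+\frac12$. For instance, pure ReLU networks approximate $\mathcal H^k$ in $\mathcal H^2$ at rate $N^{-2(k-2)}$ on the circle. On a generic plane curve, however close to the circle, the rate is $N^{-1}$ for every $k\ge3$.

**Remark 5.** The lower bound in (iii) remains valid when $N$ counts only free parameters and weights are shared, as in convolutional networks. See Lemma 7.

## 4 Consequences for Boundary Value Problems

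Let $\Omega\subset\mathcal M$ be a smooth domain, and let $u^*$ solve an elliptic boundary value problem of order $2\mu$ on $\Omega$. Suppose that the population loss satisfies
$$
\mathcal J(u)\asymp\|u-u^*\|_{\mathcal H^{2\mu}(\Omega)}^2,\qquad u\in\mathcal H^{2\mu}(\Omega).
$$
For a uniquely solvable second-order Dirichlet problem, the untruncated spectral loss of [1] has this property, by elliptic regularity and the trace theorem. Call a network *admissible* if it belongs to $\mathcal H^{2\mu}(\Omega)$.

**Corollary 1.** *Let $(\mathcal M,q)$ be as in the table. If $2\mu<s_q$ and $u^*\in\mathcal H^k(\Omega)$ with $k>2\mu$, then some admissible $u\in\mathcal F_q(N)$ satisfies*
$$
\mathcal J(u)\lesssim N^{-4(k-2\mu)/d}\|u^*\|_{\mathcal H^k(\Omega)}^2.
$$
*If $2\mu\ge s_q$, there is a smooth $u^*$ for which $\mathcal J$ is bounded away from zero over admissible networks of all sizes.*

On the hemisphere and half-torus used in [1], one ReQU layer is thus necessary and sufficient for second-order problems, and insufficient for fourth-order problems. On $SO(3)$, second-order problems need no ReQU layer, and fourth-order problems need exactly one.

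**Remark 6.** These statements concern expressivity. Admissibility requires exact cancellation of kinks, which pointwise automatic differentiation does not check. We make no claim that gradient training finds the networks constructed here.

## 5 Conclusion

The Sobolev order available to a ReLU–ReQU network depends jointly on its activations and on the embedding of its inputs. On the circle, the rotation group, projective spaces and Fourier tori, curvature replaces ReQU layers at no loss in rate. On generic curves it raises the threshold but gives a slower rate. On generic manifolds of higher dimension it gives no gain.

We have not determined the threshold for every individual embedding, or for generic curves with two or more ReQU layers. It would also be interesting to know whether the fast rate beyond the flat threshold forces the manifold to be algebraic.

## Appendix

## A Notations

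Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\mathcal M,q,m,k,s$, but not on $N$ or the target. We always take $N$ sufficiently large. Write
$$
Q_a=[-a,a]^d,\qquad v_m(t)=(t^\alpha)_{|\alpha|\le m},\qquad \langle\xi\rangle=(1+|\xi|^2)^{1/2},
$$
and $\operatorname{clip}(y,b)=\max\{-b,\min\{y,b\}\}$.

A *narrow* network is a pure ReLU network whose width is bounded by a constant. Its size is at most a constant times its depth. Maxima and minima are computed by ReLU layers. The identities
$$
y=\sigma(y)-\sigma(-y),\qquad y^2=\sigma^2(y)+\sigma^2(-y),\qquad 4yy'=(y+y')^2-(y-y')^2
$$
allow values to pass through either kind of layer. They also show that $j$ ReQU layers compute all monomials of degree at most $2^j$.

If the functions $g_a\in H^s(\mathbb R^d)$ are supported in distinct cells of the unit lattice and $0<h\lesssim1$, then
$$
\Bigl\|\sum_a g_a(\cdot/h)\Bigr\|_{H^s}^2\lesssim h^{d-2s}\sum_a\|g_a\|_{H^s}^2.\tag{1}
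$$
This follows from the Sobolev–Slobodeckij norm, since at most two terms contribute at almost every pair of points.

## B Supplement for approximation error analysis

### B.1 Proof of Theorem 1

*Upper bound.* An affine change of $t$ preserves Definition 1. We may therefore choose finitely many such charts whose ranges contain $Q_4$ and for which the sets $t^{-1}(\operatorname{int}Q_1)$ cover $\mathcal M$. By a partition of unity, it suffices to treat $f=\omega\,(g\circ t)$ with $\|g\|_{H^k}\lesssim1$ and $\operatorname{supp}g\subset Q_1$.

Lemma 1 below gives a function $S$ supported in $Q_3$ with $\|g-S\|_{H^s}\lesssim N^{-2(k-s)/d}$. It also gives a narrow network $\Psi$ of depth $O(N)$ with $\Psi(v_m(t))=S(t)$ on $Q_4$.

Let $p_0$ be the input of $\Psi$ that receives the constant monomial. Pass $p_0$ through all layers and replace each bias $b$ by $bp_0$. The resulting network $\widetilde\Psi$ is positively homogeneous and agrees with $\Psi$ when $p_0=1$. By Definition 1, $\omega v_m(t)$ is the restriction of a vector $P$ of polynomials in $\mathcal P_q$. Hence
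$$
\widetilde\Psi(P(x))=\omega(x)S(t(x))\qquad\text{on }t^{-1}(Q_4).
$$

Choose a fixed ReLU network $\chi\ge0$ on $\mathbb R^D$ that is at least $1$ on $t^{-1}(Q_3)$ and vanishes on $\mathcal M\setminus t^{-1}(Q_4)$. A maximum of finitely many tent functions suffices. For large $\Lambda$, the network
$$
u=\operatorname{clip}\bigl(\widetilde\Psi(P(x)),\Lambda\chi(x)\bigr)
$$
equals $\omega\,(S\circ t)$, extended by zero, on all of $\mathcal M$. It has the required error. The initial $j$ ReQU layers compute the monomials once for all charts.

*Lower bound for $s=0$.* We use the pseudo-dimension method of Maiorov and Ratsaby [13]. There are $N^{O(N)}$ architectures of size at most $N$. Fix one, together with $p$ inputs and $p$ thresholds. The comparisons of outputs with thresholds are determined by the signs of at most $p(N+1)2^N$ polynomials of degree at most $q(N+1)$ in the parameters.

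Warren's bound states that $K\ge N$ polynomials of degree at most $\Delta$ in $N$ variables have at most $(8e\Delta K/N)^N$ sign patterns [14]. Shattering therefore requires
$$
2^p\le N^{O(N)}(Cp2^N)^N,
$$
so $\mathcal F_q(N)$ has pseudo-dimension $O(N^2)$.

Place $\asymp h^{-d}$ disjoint bumps of width $h$ in a chart. By (1) and the Varshamov–Gilbert bound, their signed sums give $\exp(ch^{-d})$ functions in the unit ball of $\mathcal H^k$ that are bounded by $Ch^k$ and are $c'h^k$-separated in $L^2$. If $E_q(N;k,0)<c'h^k/4$, truncating their approximants at $\pm Ch^k$ gives an equally large $c'h^k/2$-separated family.

Haussler's bound [15] states that an $\epsilon$-separated family in $L^1$ of a probability measure, with values in $[0,1]$ and pseudo-dimension $p$, has at most $e(p+1)(2e/\epsilon)^p$ elements. After rescaling, it yields $h^{-d}\lesssim N^2$. Taking $h$ to be a small multiple of $N^{-2/d}$ proves
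$$
E_q(N;k,0)\gtrsim N^{-2k/d}.
$$

*Lower bound for $s>0$.* First approximate $f$ in $\mathcal H^s$ by $u\in\mathcal F_q(N)$. Then approximate $f-u$ in $L^2$ by a pure ReLU network, using the upper bound with $(q,k,s)$ replaced by $(1,s,0)$. The sum of the two networks lies in $\mathcal F_q(CN)$. Consequently,
$$
N^{-2k/d}\lesssim E_q(CN;k,0)\lesssim N^{-2s/d}E_q(N;k,s).\qquad\square
$$

### B.2 Smooth splines from ReLU networks

**Lemma 1.** *Let $m\ge1$, $0\le s<m+\frac12$ and $k>s$. Suppose that $\|g\|_{H^k}\le1$ and $\operatorname{supp}g\subset Q_1$. There are a continuous function $S$ supported in $Q_3$ and a narrow network $\Psi$ of depth $O(N)$ such that*
$$
\|g-S\|_{H^s}\lesssim N^{-2(k-s)/d},\qquad \Psi(v_m(t))=S(t)\quad(t\in Q_4).
$$

The proof starts from Siegel's theorem [11, Theorem 1]: for $k>0$, each $g\in H^k(Q_1)$ is approximated in $L^2(Q_1)$, with error $O(N^{-2k/d}\|g\|_{H^k})$, by a ReLU network of width $25d+31$ and depth $N$. We convert that network into a smooth spline with three auxiliary lemmas. The first is standard bit extraction [12].

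**Lemma 2.** *Let $\ell\ge1$ be an integer, $0<\delta<1$ and $\Lambda>0$. Narrow networks of depth $O(\ell)$, with constants independent of $\delta$ and $\Lambda$, compute exactly:*

(a) *$\lfloor y\rfloor$, when $|y|\le2^\ell$ and $y-\lfloor y\rfloor\le1-\delta$;*

(b) *$ay$, when $a$ is an integer, $|a|\le2^\ell$ and $|y|\le\Lambda$;*

(c) *$\operatorname{dist}(y,\mathbb Z)$, when $|y|\le2^\ell$.*

*Proof.* For (a), add $2^\ell$ to $y$ and put $H(y)=\sigma(y/\delta+1)-\sigma(y/\delta)$. For $i=\ell+1,\dots,0$, the binary digit is $b_i=H(y-2^i)$, after which we subtract $2^ib_i$. For (b), extract the digits of $a+2^\ell$ and accumulate the products $b_iy=\operatorname{clip}(y,\Lambda b_i)$.

For (c), add $2^\ell$ and apply $y\mapsto|y-2^i|$ for $i=\ell,\dots,0$. These maps preserve the distance to $\mathbb Z$ and end in $[0,1]$, where it equals $\min\{y,1-y\}$. $\square$

The second lemma combines box splines [16] with the shift-averaged error formula of Blu and Unser [17].

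**Lemma 3.** *For each $m\ge1$ there is a compactly supported Lipschitz function $\varphi_m$, piecewise polynomial of degree at most $m$ on finitely many convex polytopes, that belongs to $H^s$ for all $s<m+\frac12$ and has the following property. Put*
$$
T_{h,z}g=\sum_{\kappa\in\mathbb Z^d}g(h(\kappa+z))\,\varphi_m(\cdot/h-\kappa-z).
$$
*For compactly supported $g$, $0<h\le1$, $0\le s<m+\frac12$ and $s\le k\le m+1$,*
$$
\int_{[0,1]^d}\|g-T_{h,z}g\|_{H^s}^2\,dz\lesssim h^{2(k-s)}\|g\|_{H^k}^2,\qquad
\int_{[0,1]^d}\|T_{h,z}g\|_{H^s}^2\,dz\lesssim h^{-2s}\|g\|_{L^2}^2.
$$

*Proof.* Any $d$ of the vectors $\xi_a=(1,a,\dots,a^{d-1})$, $1\le a\le d+m$, are independent. The box spline defined by
$$
\widehat B(\zeta)=\prod_a\frac{\sin(\xi_a\cdot\zeta/2)}{\xi_a\cdot\zeta/2}
$$
is therefore compactly supported, of class $C^{m-1}$, and piecewise polynomial of degree at most $m$ [16, Chapter I]. Its derivatives of order $m$ are piecewise constant, so $B\in H^s$ for $s<m+\frac12$.

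At each $2\pi\beta$ with $0\ne\beta\in\mathbb Z^d$, at least $m+1$ factors of $\widehat B$ vanish. Choose a finite combination $\varphi=\varphi_m$ of integer translates of $B$ with $\widehat\varphi(\zeta)=1+O(|\zeta|^{m+1})$ at the origin.

As a periodic function of $z$, the transform $\widehat{T_{h,z}g}(\xi)$ has Fourier coefficients $\widehat\varphi(h\xi)\widehat g(\xi+2\pi\beta/h)$. By Parseval's identity, the first integral in the lemma is at most a constant times
$$
h^{-2s}\int|\widehat g(\xi)|^2K(h\xi)\,d\xi,\qquad
K(\zeta)=\sum_\beta\langle\zeta+2\pi\beta\rangle^{2s}\,|\widehat\varphi(\zeta+2\pi\beta)-\delta_{\beta,0}|^2.
$$

For any compactly supported $\psi\in H^s$, periodization gives
$$
\sup_\zeta\sum_\beta\langle\zeta+2\pi\beta\rangle^{2s}|\widehat\psi(\zeta+2\pi\beta)|^2<\infty.\tag{2}
$$
Apply this to $\psi=t^\alpha\varphi$ with $|\alpha|=m+1$. Taylor's formula with integral remainder gives $K(\zeta)\lesssim|\zeta|^{2m+2}$ for $|\zeta|\le1$. Applying (2) to $\varphi$ gives $K(\zeta)\lesssim|\zeta|^{2s}$ for $|\zeta|>1$. Thus $K(\zeta)\lesssim|\zeta|^{2k}$ everywhere, proving the first estimate. The second follows from the same Parseval calculation and (2). $\square$

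The third lemma evaluates these splines exactly. Separating the lattice into classes with disjoint supports is a familiar device; see [6].

**Lemma 4.** *Let $2^{-\ell}\le h\le1$, $z\in[0,1]^d$, and $I=\{\kappa\in\mathbb Z^d:h(\kappa+z)\in Q_a\}$ with $a\in\{1,2\}$. Suppose that a narrow network of depth $L$ maps each $\kappa\in I$ to a number $c_\kappa$ with $|c_\kappa|\le2^\ell$. Then a narrow network of depth $O(L+\ell)$ maps $v_m(t)$, for every $t\in Q_4$, to*
$$
\sum_{\kappa\in I}2^{-\ell}\lfloor2^\ell c_\kappa\rfloor\,\varphi_m(t/h-\kappa-z).
$$

*Proof.* Choose an integer $R$ with $\operatorname{supp}\varphi_m\subset Q_{R/8}$. Cover $Q_{R/4}$ by finitely many convex polytopes $\Pi_b$ on which $\varphi_m$ equals a polynomial $p_b$. Since $\varphi_m-p_b$ is Lipschitz on this cube and vanishes on $\Pi_b$, for large $\Lambda$ we have
$$
\varphi_m(y)=\max_b\{p_b(y)-\Lambda\operatorname{dist}_\infty(y,\Pi_b)\},\qquad y\in Q_{R/4}.\tag{3}
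$$
Each distance is a maximum of finitely many affine functions. Thus (3) is a fixed ReLU network with input $v_m(y)$.

It suffices to sum over one nonempty class $I'=I\cap(\rho+R\mathbb Z^d)$. Put $y=t/h-z$ and
$$
\chi=\sigma\bigl(R/4-\operatorname{dist}_\infty(y,I')\bigr).
$$
The set $I'$ is a product of finite arithmetic progressions. The distance from a real number $w$ to $\{b,b+R,\dots,b'\}$ is
$$
\max\{R\operatorname{dist}((w-b)/R,\mathbb Z),\ b-w,\ w-b'\}.
$$
Hence Lemma 2(c) computes $\chi$.

Where $\chi>0$, only the index
$$
\kappa=\rho+R\lfloor(y-\rho)/R+1/2\rfloor
$$
can contribute. The arguments of these floors have fractional parts in $(1/4,3/4)$, so Lemma 2(a) computes $\kappa$. Next compute $c_\kappa$ and $\lfloor2^\ell c_\kappa\rfloor$, choosing $\delta$ to suit the finitely many possible values.

Each entry of $v_m(y-\kappa)$ is a linear combination of products $\kappa^\alpha t^{\alpha'}$ with $|\alpha|+|\alpha'|\le m$. Lemma 2(b) computes these from $\kappa$ and $v_m(t)$. Formula (3) and one further multiplication then give the contributing term.

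Finally, clip the result at $\Lambda'\chi$. Wherever the sum over $I'$ is nonzero, $\chi\ge R/8$, so a large $\Lambda'$ leaves it unchanged. Where $\chi=0$, both the sum and the clipped output vanish. $\square$

*Proof of Lemma 1.* We first smooth at a coarse scale with a spline of high degree. We then resample at a much finer scale with a spline of degree $m$.

Put $h=N^{-2/d}$ and fix an integer $r\ge\max\{k,m+1\}$. Siegel's theorem gives a narrow network $G$ of depth $O(N)$ such that $\widetilde G=G\mathbf 1_{Q_1}$ satisfies $\|g-\widetilde G\|_{L^2}\lesssim h^k$. Lemma 3, applied with $\varphi_r$, gives
$$
\int_{[0,1]^d}\|g-T_{h,z}\widetilde G\|_{H^s}^2\,dz\lesssim h^{2(k-s)}.
$$
Also,
$$
\int_{[0,1]^d}h^d\sum_\kappa|\widetilde G(h(\kappa+z))|^2\,dz=\|\widetilde G\|_{L^2}^2\lesssim1.
$$
By Markov's inequality, one $z$ satisfies both bounds up to constants. For this $z$, all coefficients are $O(h^{-d/2})$.

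Rounding the coefficients to multiples of $2^{-\ell}$ changes the spline by $O(2^{-\ell}h^{-d-s})$ in $H^s$. Take $\ell$ to be a sufficiently large multiple of $\log N$. Lemma 4, with degree $r$, produces a function $g_1$ supported in $Q_2$ and a narrow network $\Psi_1$ of depth $O(N)$ such that, for a fixed $C$,
$$
g_1=\Psi_1\circ v_r\ \text{ on }Q_4,\qquad
\|g-g_1\|_{H^s}\lesssim h^{k-s},\qquad
\|g_1\|_{H^{m+1}}+\|g_1\|_\infty\le h^{-C}.
$$

Now put $\eta=h^{2(C+k)}$. By Lemma 3 with $\varphi_m$, some shift $z'$ satisfies
$$
\|g_1-T_{\eta,z'}g_1\|_{H^s}\lesssim\eta^{m+1-s}h^{-C}\le h^k.
$$
The entries of $v_r(\eta(\kappa+z'))$ are polynomials in the integer vector $\kappa$. For $|\kappa|\lesssim\eta^{-1}$, Lemma 2(b) computes them exactly in depth $O(\log N)$. Composing with $\Psi_1$ gives the coefficients $g_1(\eta(\kappa+z'))$.

Apply Lemma 4 with degree $m$, again taking $\ell$ to be a large multiple of $\log N$. The resulting spline $S$ and network $\Psi$ have the required properties. $\square$

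## C Supplement for the smoothness thresholds

### C.1 Proof of Theorem 2

By Lemma 6 below, $\mathcal F_q\cap\mathcal H^{m-1/2}$ is not dense in $L^2$ if a nonzero differential operator of order at most $m$ annihilates $V_q$ on an open set.

Such an operator exists whenever the map from $V_q$ to $m$-jets is nowhere surjective. Indeed, in any open set we can pass to a smaller one where this map has constant rank, and choose a smooth nonzero functional annihilating its image. The space of $m$-jets has dimension $\binom{d+m}{d}$, so (i) follows.

For (ii), Theorem 1 reduces each row to two assertions, with $m=s_q-\frac12$: there are polynomial charts of order $m$, and there is an annihilating operator of order at most $m+1$. The charts are automatic in the first three rows.

*Low codimension.* Put $c=D-d$. For $q=1$, the hypothesis gives
$$
\dim V_1\le1+d+c<\binom{d+2}{2}.
$$
For $q=2$, consider the affine functions that vanish on the affine tangent space at a given point. Their pairwise products span a subspace of $\mathcal P_2$ of dimension $c(c+1)/2$, and all have zero $3$-jet along $\mathcal M$ at that point. The rank of the $3$-jet map is therefore at most
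$$
\binom{d+2}{2}+c(d+1)<\binom{d+2}{2}+\binom{d+2}{3}=\binom{d+3}{3}.
$$

*Spheres.* In stereographic coordinates, $(1+|t|^2)^qV_q$ is spanned by products of $q$ factors from $\{1,t_1,\dots,t_d,|t|^2\}$. The operator $(\partial_1+\mathrm i\partial_2)^2$ annihilates each factor. Hence
$$
u\longmapsto\operatorname{Re}(\partial_1+\mathrm i\partial_2)^{q+1}\bigl[(1+|t|^2)^qu\bigr]
$$
annihilates $V_q$.

*Projective spaces.* Here $V_q$ consists of the forms of degree $m=2rq$ in $y\in\mathbb S^d$. Take $t=(y_1,\dots,y_d)/y_0$ and $\omega=y_0^m$. Then $V_q/\omega$ is exactly the space of polynomials of degree at most $m$ in $t$. This gives both the chart and the operator $u\mapsto\partial_1^{m+1}(u/\omega)$. Rotations supply such a chart at every point.

*Tori.* Here $V_q$ consists of trigonometric polynomials of degree at most $rq$ in each angle. Take $m=2rq$, $t_i=\tan(\vartheta_i/2)$ and $\omega=\prod_i\cos^m(\vartheta_i/2)$. Then $V_q/\omega$ consists of polynomials of degree at most $m$ in each $t_i$, and the same operator applies. Translations supply the other charts.

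*The circle and $SO(3)$.* The circle is the torus with $d=r=1$. The nine entries of a rotation matrix, together with $1$, span the quadratic forms in its unit quaternion. Thus $SO(3)$ has the same spaces $V_q$ as $\mathbb{RP}^3$ with $r=1$. $\square$

*Proof of Corollary 1.* For the first assertion, extend $u^*$ to $\mathcal M$ and apply Theorem 2. For the second, choose an annihilating operator $\mathcal A$ inside $\Omega$. The proofs of Lemmas 5 and 6 are local, so every admissible network is orthogonal to some fixed nonzero $\mathcal A^*\psi\in C_c^\infty(\Omega)$. Choose a smooth $u^*$ that is not orthogonal to it. $\square$

### C.2 Regularity of network functions

We use the following theorem of Bourgain, Brezis and Mironescu [18, Appendix B]: an integer-valued $H^{1/2}$ function on a ball is constant almost everywhere.

**Lemma 5.** *Let $r\ge0$ be an integer and $u\in\mathcal F_q\cap\mathcal H^{r+1/2}$. Then $u\in C^r$, and its derivatives of order $r$ are locally Lipschitz. At each junction, some difference $P_a-P_b$ with $a\ne b$ has zero $r$-jet along $\mathcal M$.*

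*Proof.* Work in a chart, fix $|\alpha|\le r$, and put $w=\partial^\alpha u$ and $w_a=\partial^\alpha P_a$. The weak gradient of a Sobolev function vanishes almost everywhere on its zero set. Iterating this fact shows that $w=w_a$ almost everywhere on $\{u=P_a\}$.

Fix $x_0$. Choose a Lipschitz function $\psi$ taking distinct constant integer values near the distinct numbers $w_a(x_0)$. On a sufficiently small ball about $x_0$, the function $\psi(w)$ is integer-valued and belongs to $H^{1/2}$, so it is constant. Thus $w$ selects there only from functions $w_a$ having a common value at $x_0$. Its essential oscillation at $x_0$ is zero. It follows that $w$ has a continuous representative, and hence $u\in C^r$.

On $\Omega_a$, the $r$-jets of $u$ and $P_a$ agree by continuity, which proves the assertion about junctions. Finally, any sequence converging to $x_0$ has a subsequence in a single closed set $\Omega_a$. The pointwise Lipschitz constant of $w$ at $x_0$ is therefore at most $\max_a|\nabla w_a(x_0)|$. This bound is locally uniform, so $w$ is locally Lipschitz. $\square$

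**Lemma 6.** *Let $m\ge1$. Suppose that a nonzero differential operator $\mathcal A$ of order at most $m$, with smooth coefficients, annihilates $V_q$ in a chart. Then $\mathcal F_q\cap\mathcal H^{m-1/2}$ is not dense in $L^2$.*

*Proof.* By Lemma 5, each such $u$ lies in $W^{m,\infty}_{\rm loc}$. Its derivatives through order $m$ agree almost everywhere on $\{u=P_a\}$ with those of $P_a$. Hence $\mathcal Au=0$ as a distribution. Choose a test function $\psi$ with $\mathcal A^*\psi\ne0$. Every such $u$ is orthogonal to $\mathcal A^*\psi$. $\square$

## D Supplement for generic manifolds

### D.1 Proof of Theorem 3

Choose an embedding satisfying Lemma 7 for all $q$ and, when $d=1$, Lemma 8. Part (i) follows from Theorem 1.

For (ii), Lemma 7 shows that a network in $\mathcal H^{q+1/2}$ has finitely many junctions. Their complement is connected when $d\ge2$, so the network belongs to $V_q$. The reverse inclusion follows from Appendix A.

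The last assertion of (iii) is Theorem 2(i) with $m=n$. It remains to prove the rate.

By Lemma 8, the vanishing orders of a suitable basis of $V_q$ at any point are $0,1,\dots,n-2,a$, where $n-1\le a<\infty$. Its Wronskian vanishes there to order $a-n+1$, and so has only finitely many zeros. On an arc avoiding them, $V_q$ is the kernel of an operator
$$
\mathcal A=\partial^n+\sum_{b<n}c_b\partial^b
$$
with smooth coefficients. By a *spline* we mean a $C^{n-2}$ function that is piecewise in $V_q$.

*Step 1: approximation by splines.* For the upper bound we may assume $k\le n$. Let $\|f\|_{\mathcal H^k}\le1$. Away from the Wronskian zeros, a partition of unity and Lemma 9(b) give error $O(N^{s-k})$ with $O(N)$ knots. We must treat a neighborhood of each zero, with arc-length coordinate $\tau$ centered there.

Choose $\varsigma$ with
$$
s<\varsigma<\min\{k,n-\tfrac12\},\qquad \varsigma-\tfrac12\notin\mathbb Z.
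$$
Then $f\in C^{\varsigma-1/2}$ and $\lfloor\varsigma-\frac12\rfloor\le n-2$. We can therefore choose a uniformly bounded $v\in V_q$ such that
$$
w=f-v=O(|\tau|^{\varsigma-1/2}).
$$

Let $\chi$ be a smooth cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Set
$$
w_i(\tau)=\bigl(\chi(\tau)-\chi(2\tau)\bigr)w(2^{-i}\tau).
$$
Then $\chi(2^{i_0}\tau)w(\tau)=\sum_{i\ge i_0}w_i(2^i\tau)$. On a fixed interval, the $H^k$ norm is equivalent to the sum of the $L^2$ norm and the top-order seminorm. Rescaling these two terms gives
$$
\|w_i\|_{H^k}\lesssim2^{-i(\varsigma-1/2)}+2^{-i(k-1/2)}\lesssim2^{-i(\varsigma-1/2)}.
$$

After rescaling and normalization, the basis of $V_q$ converges with all derivatives to $1,\tau,\dots,\tau^{n-2},\tau^a$ on $\frac14\le|\tau|\le4$. The Wronskian of these monomials does not vanish there. For a sufficiently large fixed $i_0$, the rescaled monic operators with $i\ge i_0$ consequently have uniformly bounded coefficients.

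Choose $\epsilon>0$ with $\epsilon(k-s)<\varsigma-s$, and put $N_i=2^{-\epsilon i}N$. Approximate $w_i$ by Lemma 9(b) with $O(N_i)$ knots, using zero if $N_i<1$. After scaling back, the total error is at most a constant times
$$
\sum_{i\ge i_0}2^{i(s-1/2)}2^{-i(\varsigma-1/2)}N_i^{s-k}\lesssim N^{s-k}.
$$
The total number of knots is $O(N)$.

The remaining local term $\chi(2^{i_0}\tau)v$ already belongs to $V_q$ near the zero. Apply Lemma 9(a) on the two arcs where the cutoff varies. Altogether we obtain a spline $u$ on $\mathcal M$ with $O(N)$ knots and $\|f-u\|_{\mathcal H^s}\lesssim N^{s-k}$.

*Step 2: realization by a network.* Cover $\mathcal M$ by finitely many closed arcs, each contained in the interior of a convex polytope $\Pi$. Choose these so that some linear function $\lambda$ is injective on $\mathcal M\cap\Pi$ and has nonzero derivative along it. Add finitely many knots so that each polynomial piece $P_A$ of $u$ occupies a subarc $A$ of one of these arcs.

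The polytope $\Pi\cap\lambda^{-1}(\lambda(A))$ meets $\mathcal M$ exactly in $A$. Write it as $\{\lambda_b\le0\text{ for all }b\}$, with a bounded number of affine functions, and put
$$
\rho_A=\max\{0,\max_b\lambda_b\}.
$$
On $\mathcal M$, this function vanishes exactly on $A$ and grows linearly beyond its endpoints. Since $u-P_A$ is Lipschitz and vanishes on $A$, compactness gives $|u-P_A|\le\Lambda\rho_A$ for sufficiently large $\Lambda$. Thus
$$
u=\max_A(P_A-\Lambda\rho_A)\qquad\text{on }\mathcal M.
$$
Computing the monomials first and then a running maximum realizes $u$ in $\mathcal F_q(CN)$.

*Step 3: the lower bound.* Fix a closed arc $I$ avoiding the Wronskian zeros and divide it into $2N$ cells of length $h\asymp N^{-1}$. By Lemma 7, any $u\in\mathcal F_q(N)\cap\mathcal H^s$ has no junction in at least $N$ of the open cells. Call these cells good. On them, $\mathcal Au=0$.

Fix a nonzero $b\in C_c^\infty(0,1)$ with $b\ge0$. A subscript $A$ will denote translation and dilation to the cell $A$. If $k\le n$, take
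$$
f=h^k\sum_A b_A,\qquad \psi=\sum_{A\text{ good}}(b^{(n)})_A.
$$
By (1), $\|f\|_{H^k}\lesssim1$ and $\|\psi\|_{H^{n-s}}\lesssim h^{s-n}$. Each good cell contributes $h^{k-n+1}(\|b^{(n)}\|_2^2+O(h))$ to $\int(\mathcal Af)\psi$. Therefore
$$
h^{k-n}\lesssim\int(\mathcal Af)\psi=\int(f-u)\mathcal A^*\psi
\lesssim h^{s-n}\|f-u\|_{\mathcal H^s}.
$$
This gives $\|f-u\|_{\mathcal H^s}\gtrsim N^{s-k}$.

If $k>n$, take a fixed smooth $f$ with $\mathcal Af=1$ on $I$, and use $\psi=\sum_{A\text{ good}}b_A$. The same calculation gives $\|f-u\|_{\mathcal H^s}\gtrsim N^{s-n}$. $\square$

### D.2 Transversality

We use the Thom–Mather theorem [19, Chapter II, Theorems 4.9 and 4.13] in the following form. If a submanifold of the space of jets at $p$ distinct source points has codimension greater than $pd$, then the multijet of a generic map avoids it. A semialgebraic set is a finite union of submanifolds, so the conclusion also applies to such sets in charts. Countably many conditions can be imposed simultaneously.

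**Lemma 7.** *A generic embedding has the following property. If $u\in\mathcal F_q\cap\mathcal H^{q+1/2}$ is computed by a network whose weights and biases are integer polynomials in $N$ real parameters, then $u$ has at most $N$ junctions.*

*Proof.* Let $0\ne R\in\mathcal P_q$. For $y$ with $R(y)=0$, let $R_y$ be the lowest nonzero homogeneous part of $R(y+\cdot)$. Its degree $e$ satisfies $1\le e\le q$. Define
$$
Z(R)=\{(y,a_1,\dots,a_d):R(y)=0,\ R_y(a_1)=\dots=R_y(a_d)=0\}.
$$
Each of the $d+1$ vectors lies successively in the zero set of a nonzero polynomial. Thus $Z(R)$ has codimension at least $d+1$ in $(\mathbb R^D)^{d+1}$. The definition is semialgebraic jointly in $R$ and these vectors.

Let $\Phi$ denote the embedding. If $R\circ\Phi$ has zero $q$-jet at $x$, then its expansion along the $i$-th coordinate line begins with $\tau^eR_{\Phi(x)}(\partial_i\Phi(x))$, and this term must vanish. Hence
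$$
(\Phi(x),\partial_1\Phi(x),\dots,\partial_d\Phi(x))\in Z(R).
$$

Fix an architecture, its parametrization, and $N+1$ pairs of activation patterns. The differences $R_0(\theta),\dots,R_N(\theta)$ of the corresponding pieces depend polynomially on $\theta\in\mathbb R^N$. Take the union of
$$
Z(R_0(\theta))\times\dots\times Z(R_N(\theta))
$$
over those $\theta$ for which every difference is nonzero. This semialgebraic set has codimension at least
$$
(N+1)(d+1)-N>(N+1)d.
$$
A generic embedding avoids it at every tuple of $N+1$ distinct points.

There are only countably many choices of architecture, parametrization, patterns, and charts from a finite atlas. By Lemma 5, a network with $N+1$ junctions would violate one of these avoidance conditions. $\square$

**Lemma 8.** *Let $d=1$, $q\in\{1,2\}$ and $n=\binom{D+q}{q}$. At every point of a generic curve, $\mathcal P_q$ has a basis whose restrictions vanish to orders exactly $0,1,\dots,n-2,a$, with $n-1\le a<\infty$.*

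*Proof.* We must exclude infinite contact with a nonzero polynomial, and show that all $(n-2)$-jets are attained. It suffices to place the exceptions in sets of curve jets of codimension at least two.

Say that a curve $\gamma$ has contact $c$ with $P$ if $P(\gamma(\tau))=O(\tau^c)$. We use two counts.

1. Contact $c$ with $e$ fixed polynomials having independent gradients at $\gamma(0)$ has codimension $ec$. This follows by using the polynomials as local coordinates.

2. Let $F\ne0$ be a fixed quadratic form and $\eta=(\gamma-\gamma(0))/\tau$. Contact $c$ with $F(\cdot-\gamma(0))$ means $F(\eta)=O(\tau^{c-2})$. This has codimension $\lceil(c-2)/2\rceil$ if $F$ has rank one, and at least $c-2$ otherwise.

For the last assertion, complexify and write $F=\eta_1\eta_2+F'(\eta_3,\dots,\eta_D)$. Requiring $\eta_1$ to vanish to order $b$ modulo $\tau^{c-2}$ imposes $b$ conditions. The equation then determines $c-2-b$ coefficients of $\eta_2$. Real dimension is at most complex dimension.

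Every nonzero polynomial of degree at most two that vanishes at $\gamma(0)$ is covered by one of these counts. Allowing the polynomial to vary lowers the codimension by a bounded amount. Taking $c$ large therefore excludes infinite contact generically.

For $q=1$, all $(n-2)$-jets are attained when $\gamma',\dots,\gamma^{(D-1)}$ are independent. Failure has codimension two.

For $q=D=2$, generically $\gamma''$ and $\gamma'''$ are never both parallel to $\gamma'$. Suitable affine coordinates then vanish to orders $(1,2)$ or $(1,3)$. In either case, their monomials of degree at most two attain the orders $0,1,2,3,4$, as required.

Finally, let $q=2$, $D\ge3$ and $c=n-1=D(D+3)/2$. Failure of surjectivity gives a two-dimensional space of polynomials with contact $c$. If their gradients are independent, the first count gives codimension at least $2c-(2c-2)=2$, since the relevant Grassmannian has dimension $2c-2$.

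Otherwise, that space contains some $F(\cdot-\gamma(0))$. Letting $F$ vary up to scale, the second count gives codimension at least
$$
(c-2)-\Bigl(\frac{D(D+1)}2-1\Bigr)=D-1\ge2
$$
for rank at least two, and at least
$$
\frac{c-2}{2}-(D-1)=\frac{D(D-1)}4>1
$$
for rank one. $\square$

### D.3 Spline approximation on a regular arc

The following estimate is of classical type [8]. We include a proof because Section D.1 needs both compact supports and uniform constants.

**Lemma 9.** *Let $\mathcal A=\partial^n+\sum_{b<n}c_b\partial^b$, $n\ge2$, have smooth coefficients on a compact interval $I$. Let $K$ be a compact interval in its interior, $0\le s<n-\frac12$ and $N\ge1$. In each case below, there is a $C^{n-2}$ function $u$, piecewise in $\ker\mathcal A$ with $O(N)$ knots, having the stated properties.*

(a) *If $f\in H^n(I)$ and $\operatorname{supp}\mathcal Af\subset K$, then $f-u$ is supported in $K$ and*
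$$
\|f-u\|_{H^s}\lesssim N^{s-n}\|\mathcal Af\|_{L^2}.
$$

(b) *If $s<k\le n$ and $f\in H^k$ is supported in $K$, then $u$ is supported in the interior of $I$ and*
$$
\|f-u\|_{H^s}\lesssim N^{s-k}\|f\|_{H^k}.
$$

*The constants depend on the coefficients of $\mathcal A$ only through their supremum norms.*

*Proof.* Let $G(\cdot,\tau)\in\ker\mathcal A$ have initial values $\partial_t^bG(\tau,\tau)=\delta_{b,n-1}$ for $b<n$. The functions $G(t,\cdot)$ lie in a fixed $n$-dimensional space of continuous functions. By Gronwall's inequality, the derivatives $\partial_t^bG$ with $b<n$ are uniformly bounded.

For (a), divide $K$ into equal cells $A$ of length $h\asymp N^{-1}$, and put $M_A=\int_A|\mathcal Af|$. By Carathéodory's theorem, there is a signed measure $\nu_A$ on $A$, with at most $n+1$ atoms and total variation at most $M_A$, having the same integrals against that space as $\mathbf 1_A\mathcal Af\,d\tau$. Set
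$$
\mu_A=\mathbf 1_A\mathcal Af\,d\tau-\nu_A,\qquad
e_A(t)=\int_{\tau\le t}G(t,\tau)\,d\mu_A(\tau).
$$
Then $e_A$ is of class $C^{n-2}$, is supported in $A$, and satisfies $\mathcal Ae_A=\mu_A$. Its $n$-th derivative is a measure of mass $O(M_A)$.

After rescaling $A$ to unit length, the Fourier transform of $e_A$ is $O(h^{n-1}M_A\langle\xi\rangle^{-n})$. Its $H^s$ norm is therefore $O(h^{n-1}M_A)$. By (1) and the Cauchy–Schwarz inequality,
$$
\Bigl\|\sum_Ae_A\Bigr\|_{H^s}^2
\lesssim h^{2n-1-2s}\sum_AM_A^2
\le h^{2(n-s)}\|\mathcal Af\|_{L^2}^2.
$$
The function $u=f-\sum_Ae_A$ satisfies $\mathcal Au=\sum_A\nu_A$, and hence is the required spline.

For (b), mollify at scale $N^{-1}$ with a compactly supported kernel whose moments of orders $1,\dots,n$ vanish. The resulting function $f_N$ satisfies
$$
\|f-f_N\|_{H^s}\lesssim N^{s-k}\|f\|_{H^k},\qquad
\|f_N\|_{H^n}\lesssim N^{n-k}\|f\|_{H^k}.
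$$
Apply (a) on a slightly larger interval. For bounded $N$, the choice $u=0$ suffices. $\square$
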